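\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newcommand{\UC}{\mathrm{UC}}
\newcommand{\UCi}{\mathrm{UC}^{\infty}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\BP}{\mathrm{BP}}

\begin{document}
\title{The Complexity of Iterated Strategy Elimination in Majority Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the symmetric zero-sum games in which two players name one alternative each and an odd number of voters pick the winner by majority. Deciding whether a strategy can be removed by iterated weak dominance is shown to be $P$-complete already for three voters, the least number possible. The same holds for membership in the iterated uncovered set and in the minimal covering set. For five voters, it is also $P$-complete to decide whether a strategy is used in the unique equilibrium. This answers the question whether the bipartisan set of a tournament is $P$-hard.
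\end{abstract}

\section{Introduction}
Suppose that two parties each choose a platform, and that a committee decides between the two by majority. A party loses nothing by discarding a platform if another one does at least as well against everything its rival might propose. Once both parties have reasoned in this way, further platforms may become dispensable.

For zero-sum games with three payoff values, Pauly \cite{pauly} showed that predicting the result of such reasoning is $P$-hard. The games just described are far more special. They are symmetric, a draw occurs only if both players make the same choice, and the whole payoff matrix is determined by a few rankings. We show that the lower bound withstands all these restrictions at once.

\begin{definition}[Tournament games]
A \emph{tournament} is a finite set $X$ of alternatives with an irreflexive relation $\succ$ (\emph{beats}), such that exactly one of $x\succ y$ and $y\succ x$ holds for $x\neq y$. In its \emph{game}, both players have the strategy set $X$. The row player receives $A_{xy}=1$ if $x\succ y$, $A_{xy}=-1$ if $y\succ x$, and $A_{xx}=0$. The column player receives $-A_{xy}$.

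A \emph{voter} is a linear ranking of $X$. An odd number of voters induces the tournament in which $x\succ y$ iff most of them prefer $x$ to $y$.
\end{definition}

Our names for the modes of elimination are those of \cite{pauly}\footnote{Many authors say \emph{very weak} and \emph{weak} dominance for what is called weak dominance and dominance here.}. A subgame is a pair $(I,J)$ of sets of remaining rows and columns, and all comparisons are made against the remaining strategies of the opponent.

\begin{definition}[Modes of elimination]
A strategy $x$ \emph{weakly dominates} a strategy $y\neq x$ of the same player if it is never worse. It \emph{dominates} $y$ if in addition it is sometimes better, and \emph{strictly dominates} $y$ if it is always better.
\begin{enumerate}
\item A step of \textsc{Weak}, \textsc{Dominance} or \textsc{Strict} deletes one strategy that is weakly dominated, dominated or strictly dominated, respectively, by a remaining strategy.
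\item A step of \textsc{Simultaneous} deletes all dominated strategies of both players.
\item A step of \textsc{Response} deletes one strategy that is not a best response to any remaining pure strategy.
\end{enumerate}
\end{definition}

Social choice theory has its own vocabulary for these games, see \cite{laslier,handbook}.

\begin{definition}[Covering]
For $x,y\in S\subseteq X$, we say that $x$ \emph{covers} $y$ in $S$ if $x$ beats $y$ and every member of $S$ beaten by $y$.
\begin{enumerate}
\item $\UC(S)$ consists of the members of $S$ that are not covered in $S$. The \emph{iterated uncovered set} $\UCi$ is the limit of $X,\UC(X),\UC(\UC(X)),\ldots$
\item $C$ is a \emph{covering set} if $\UC(C)=C$ and every $y\notin C$ is covered in $C\cup\{y\}$. There is a least covering set \cite{dutta}, the \emph{minimal covering set} $\MC$.
\end{enumerate}
\end{definition}

\begin{definition}[Bipartisan set]
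A tournament game has exactly one optimal strategy, that is, exactly one probability vector $p$ with $Ap\leq 0$ \cite{fisher,lll}. Its support is the \emph{bipartisan set} $\BP$.
\end{definition}

The minimal covering set is Shapley's weak saddle of the game \cite{duggan}. We will use that every tournament satisfies \cite{dutta,lll,laslier}
\begin{equation}\label{incl}
\BP\subseteq\MC\subseteq\UCi .
\end{equation}

\section{The Computational Problems}
Let \textsc{Elimination} be one of the five modes, and let $\mathcal{S}$ be one of $\UCi$, $\MC$ and $\BP$.

\begin{definition}
An instance of \textsc{T-Elimination} is a tournament together with an alternative $s$. The question is whether some sequence of steps, starting from $(X,X)$, deletes the row $s$.
\end{definition}

\begin{definition}
The problem \textsc{T}-$\mathcal{S}$ has the same instances, and asks whether $s\in\mathcal{S}$.
\end{definition}

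For odd $k$, we replace the prefix \textsc{T} by $\textsc{M}_k$ if the tournament is given by $k$ voters. Two voters with opposite rankings cancel, so hardness for $k$ voters implies hardness for $k+2$ voters, and also for tournaments. As in \cite{pauly}, \textsc{$\ell$-Z-Elimination} is the elimination problem for arbitrary constant-sum games with at most $\ell$ payoff values. Thus \textsc{T-Elimination} is a special case of \textsc{3-Z-Elimination}. All our reductions are many-one reductions in logarithmic space.

\section{Previous and new Results}
The first $P$-hardness result for iterated dominance is due to Knuth, Papadimitriou and Tsitsiklis \cite{knuth}. In \cite{pauly} it is sharpened to \textsc{3-Z-Weak}, \textsc{3-Z-Dominance} and \textsc{3-Z-Simultaneous}. The games constructed there are asymmetric and have many draws. For dominance, eliminability is in $P$ for constant-sum games \cite{bbfh,pauly} and $NP$-complete in general \cite{conitzer}.

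Brandt and Fischer \cite{bf} showed that $\MC$ and $\BP$ can be computed in polynomial time. They also proved that the generalization of $\BP$ to relations with ties is $P$-complete. Whether hardness holds for tournaments is recorded as open in \cite{handbook}. We know of no earlier $P$-hardness result for $\MC$ or $\UCi$ in tournaments either, with any number of voters. Weak saddles of more general zero-sum games are treated in \cite{saddles}, and $NP$-hard voting rules with a constant number of voters in \cite{bachmeier}.

We prove that $\textsc{M}_3$\textsc{-Weak}, $\textsc{M}_3$\textsc{-Dominance}, $\textsc{M}_3$\textsc{-Simultaneous}, $\textsc{M}_3$-$\UCi$ and $\textsc{M}_3$-$\MC$ are $P$-complete (Theorem \ref{three}). The number of voters cannot be lowered, since with a single voter only his favourite survives. The other two modes cannot be added unless $L=P$, since \textsc{T-Strict} and \textsc{T-Response} are in $L$. As a by-product, the construction gives $P$-hardness of the three constant-sum problems with two payoff values that the 2009 version of \cite{pauly} leaves open.

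Our second main result is that $\textsc{M}_5$-$\BP$, and hence \textsc{T}-$\BP$, is $P$-complete (Theorem \ref{five}). More generally, with five voters, membership is $P$-hard for every solution concept that lies between $\BP$ and $\UCi$. We do not settle $\textsc{M}_3$-$\BP$.

The idea of letting a strategy disappear when a gate becomes true is taken from \cite{knuth,pauly}. Changing selected comparisons by a pair of otherwise opposite voters goes back to McGarvey \cite{mcgarvey}, and is used systematically in \cite{bachmeier}.

\section{A complete problem for $P$}
We consider monotone circuits, that is, acyclic graphs of \textsc{And} and \textsc{Or} gates with in-degree at most $2$. A wire from $h$ to $g$ is written $(h,g)$. It is convenient to describe gates by their \emph{reasons}. An \textsc{And} gate has one reason, the set of all its inputs. An \textsc{Or} gate has a reason $\{h\}$ for each input $h$. Reasons of different gates count as different, and those of one gate are listed in a fixed order.

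A reason is \emph{satisfied} if all its members are true, and a gate is true iff it has a satisfied reason. So the gates of in-degree $0$ provide both constants, and a gate of in-degree $1$ copies its input.

\begin{definition}
The problem \textsc{MCV3} asks whether a specified gate is true in a monotone circuit of the following form.
\begin{enumerate}
\item The gates come in pairs, consisting of a \emph{main gate} $g$ and its \emph{repeater} $g^+$. The wire $(g,g^+)$ is the only one leaving $g$ and the only one entering $g^+$. Repeaters have out-degree at most $2$.
\item Each pair is labelled with a level $t\geq1$. All other wires lead from a repeater of some level $t$ to a main gate of level $t+1$. No level exceeds the number of pairs.
\item No wire leads from a gate of out-degree $2$ to a gate of in-degree $2$.
\end{enumerate}
\end{definition}

The circuit value problem is $P$-complete for monotone circuits with in-degree and out-degree at most $2$ in which all wires join consecutive levels \cite{ghr}. Subdividing each wire of such a circuit by a copying gate, and then giving every gate a repeater, shows that \textsc{MCV3} is $P$-complete.

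\section{Inside $L$}
\begin{theorem}
\textsc{T-Strict} and \textsc{T-Response} are in $L$.
\begin{proof}
For both modes the final subgame does not depend on the order of elimination \cite{gkz,apt}. Consider a subgame $(S,S)$ with $|S|\geq2$. A strategy that beats some member of $S$ attains the maximal payoff, so the only candidate for deletion is an alternative that loses to all others in $S$. If it exists, \textsc{Response} deletes it for both players. \textsc{Strict} does so iff some alternative beats all others in $S$, and this condition is unaffected by the deletion.

Call the number of alternatives beaten by $x$ its score, and let $s$ have score $j$. By induction on $j$, \textsc{Response} deletes $s$ iff $j<|X|-1$ and all of $0,\ldots,j-1$ occur as scores. For \textsc{Strict}, the score $|X|-1$ has to occur as well. These conditions can be tested in logarithmic space.
\end{proof}
\end{theorem}

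\section{$P$-completeness for three voters}
We begin with the upper bound. In tournament games the remaining three modes agree, although two of them may pass through asymmetric subgames.

\begin{theorem}\label{agree}
Each of \textsc{T-Weak}, \textsc{T-Dominance} and \textsc{T-Simultaneous} has the answer \emph{yes} iff $s\notin\UCi$. In particular, these problems are in $P$.
\begin{proof}
In a subgame $(S,S)$, a strategy $x$ weakly dominates $y$ iff it covers $y$ in $S$, and then it is strictly better against both $x$ and $y$. Hence a step of \textsc{Simultaneous} leads to $(\UC(S),\UC(S))$. If $x$ covers $y$, then \textsc{Dominance}, and thus also \textsc{Weak}, can delete the row $y$ and then the column $y$. Covering in $S$ is a strict partial order, so every covered alternative is covered by a member of $\UC(S)$, and this remains so while other covered alternatives are deleted. Therefore all three modes can reach $(\UCi,\UCi)$.

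For the converse, note that for every alternative $x$ there is an $x'\in\UCi$ that beats all members of $\UCi$ beaten by $x$: as long as $x\notin\UCi$, replace it by an uncovered alternative that covers it in the round of its removal. Now suppose that \textsc{Weak} deletes a member of $\UCi$ for one of the players, and consider the first such step, in which $x$ eliminates $y$. The opponent still has all of $\UCi$, so $x$ beats $y$ and all members of $\UCi$ beaten by $y$. Then $x'$ covers $y$ in $\UCi$, which is impossible.
\end{proof}
\end{theorem}

Both of our reductions treat true gates in the same way.

\begin{definition}
A tournament \emph{represents} a circuit if it has distinct alternatives $v_g$ for all gates $g$ and $d_e$ for all reasons $e$, with the following property. If $e$ is a reason of $g$, then $d_e$ beats $v_g$ and everything beaten by $v_g$, except possibly the $v_h$ with $h\in e$. We call $v_g$ and these $d_e$ the \emph{alternatives of $g$}.
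\end{definition}

\begin{theorem}\label{true}
If a tournament represents a circuit and the gate $g$ is true, then $v_g\notin\UCi$.
\begin{proof}
Go through the true gates $g$ in topological order, and delete $v_g$ for both players. If $e$ is a satisfied reason of $g$, the $v_h$ with $h\in e$ are already gone, so $d_e$ covers $v_g$ in the remaining set. These are thus steps of \textsc{Weak}, and Theorem \ref{agree} applies.
\end{proof}
\end{theorem}

\begin{theorem}\label{three}
From an instance of \textsc{MCV3} one can construct in logarithmic space three voters and an alternative $s$, such that $s\notin\UCi$ if the answer is \emph{yes}, and $s\in\MC$ otherwise.

Consequently, $\textsc{M}_k$\textsc{-Weak}, $\textsc{M}_k$\textsc{-Dominance}, $\textsc{M}_k$\textsc{-Simultaneous}, $\textsc{M}_k$-$\UCi$ and $\textsc{M}_k$-$\MC$ are $P$-complete for every odd $k\geq3$.
\begin{proof}
The second part follows from the first by (\ref{incl}), Theorem \ref{agree}, the algorithm of \cite{bf} and the closure of $P$ under complement. For the first part, every alternative will be placed at a point in $\mathbb{R}^3$, and voter $i$ will prefer a larger $i$th coordinate.

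\paragraph{Colours.}
Say that a reason \emph{involves} its gate and its members. We replace every wire $(h,g)$ by a path $h,c,c',g$ through two new copying gates. Then we give the reasons colours from $\{1,2,3\}$, so that no gate is involved in two reasons of the same colour.

This is possible, as each old gate is involved in at most three reasons, and none of these involves another old gate. They receive distinct colours. On each path $h,c,c',g$ only the reason of $c'$ is still uncoloured. It gets a colour different from those of the reason of $c$ and of the reason containing $c'$.

\paragraph{Points.}
Next we assign distinct integer points with coordinate sum $0$ to the gates, such that all gates involved in a reason of colour $i$ agree in the $i$th coordinate. The $j$th of the $N$ old gates gets $(j,j,-2j)$. Let $h,c,c',g$ be the $t$th path, $t\geq 1$, and let its three reasons have the colours $i,l,i'$ in this order. Both $c$ and $c'$ get $5Nt$ as $l$th coordinate. The gate $c$ takes its $i$th coordinate from $h$, and $c'$ takes its $i'$th coordinate from $g$. The remaining coordinates are determined by the sum, and are at most $-3N$.

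The largest coordinate separates $c$ and $c'$ from the old gates and from all other paths. They differ from each other in coordinate $i$. For $i=i'$ this holds because $h$ and $g$ do. For $i\neq i'$ the coordinate is at least $-2N$ for $c$ and at most $-3N$ for $c'$.

Let the integer $B$ bound the absolute values of all coordinates, put $m=4B+4$, and translate all points by $(B+\frac12,B+\frac12,-2B-\frac32)$. The point $a$ of every gate now satisfies
\begin{equation}\label{region}
a\in(\mathbb{Z}+\tfrac12)^3,\qquad a_1+a_2+a_3=-\tfrac12,\qquad 0<a_1,a_2<\tfrac m2,\qquad 1-m<a_3<0 .
\end{equation}
All alternatives of a gate are placed at its point. The only further alternatives are $2m+1$ \emph{guards}, at the points
$$(j,\;j-m,\;m-2j)\quad(0\leq j\leq m)\qquad\text{and}\qquad(j-m-1,\;j,\;m+1-2j)\quad(1\leq j\leq m).$$
These have coordinate sum $0$, and in each coordinate they take every integer value from $-m$ to $m$ exactly once.

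\paragraph{Rankings.}
It remains to break ties among the alternatives of gates. For each reason $e$ of colour $i$, belonging to the gate $g$, voter $i$ ranks the alternatives of the gates involved in $e$ as one contiguous block, from best to worst:
$$\text{their alternatives $d_f$ with $f\neq e$},\qquad v_g,\qquad \text{the $v_h$ with $h\in e$},\qquad d_e .$$
A gate $g$ involved in no reason of colour $i$ forms a block of its own, with $v_g$ last. All remaining choices are made in some fixed order. The numbers used are polynomially bounded, so the rankings can be computed in logarithmic space. We let $s=v_g$ for the specified gate $g$.

\paragraph{True gates.}
Let $e$ be a reason of $g$ with colour $i$. The two voters other than $i$ prefer $d_e$ to $v_g$, and voter $i$ ranks only the $v_h$ with $h\in e$ between them. Hence the tournament represents the circuit, and Theorem \ref{true} applies.

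\paragraph{Guards.}
The voters are never unanimous on two guards, since the coordinate sums agree. Neither are they on a guard and an alternative of a gate: the guard has the larger sum, but one of its first two coordinates is not positive. So the payoff of any alternative at a point $a$ against a guard $z$ equals $\sum_i\operatorname{sgn}(a_i-z_i)$. Summing over all guards gives
\begin{equation}\label{sum}
2(a_1+a_2+a_3)=\begin{cases}0&\text{for a guard,}\\-1&\text{for an alternative of a gate.}\end{cases}
\end{equation}
The uniform distribution on the guards is therefore optimal. By (\ref{incl}), all guards lie in $\MC$.

\paragraph{False gates.}
Let $g$ be false. We claim that for every alternative $x\neq v_g$ there is a $z$ with $v_g\succ z\succ x$, where $z$ is a guard or $z=v_h$ for a false input $h$ of $g$.

\begin{description}
\item[$x$ is a guard.] By (\ref{region}), every alternative of a gate beats the three guards
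$$\alpha=(0,-m,m),\qquad\beta=(m,0,-m),\qquad\gamma=(-1,m,1-m).$$
Guards with negative first coordinate lose to $\alpha$, and guards with negative second coordinate lose to $\beta$. The only guard of neither kind is $\beta$, which loses to $\gamma$.

\item[$x$ belongs to another gate.] The two points are distinct and have the same sum, so $v_g$ exceeds $x$ in some coordinate $i$. Choose a guard $z$ whose $i$th coordinate lies between theirs. For $i=1$ we have $0<z_1<\frac m2$, hence $z_2<0<z_3$. For $i=2$ we have $0<z_2<\frac m2$, hence $z_1<0<z_3$. For $i=3$ we have $z_3<0$, hence one of $z_1,z_2$ exceeds $\frac m2$ and the other is at most $0$. In each case (\ref{region}) shows that one of the other two voters ranks $z$ above all alternatives of gates, and one ranks it below them. So voter $i$ decides, and $v_g\succ z\succ x$.

\item[$x=d_e$ for a reason $e$ of $g$.] As $g$ is false, $e$ contains a false gate $h$. Let $i$ be the colour of $e$. The points of $g$ and $h$ are distinct, but agree in the sum and in coordinate $i$. Again the other two voters cancel, and voter $i$ gives $v_g\succ v_h\succ d_e$.
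\end{description}

Suppose that $v_g\notin\MC$ for some false gate $g$, and take the first such gate in topological order. Some $x$ covers $v_g$ in $\MC\cup\{v_g\}$. But the alternative $z$ provided by the claim lies in $\MC$, loses to $v_g$ and beats $x$. This contradiction completes the proof.
\end{proof}
\end{theorem}

The draws on the diagonal play no part in this construction, and may be awarded to the column player.

\begin{theorem}
\textsc{2-Z-Weak}, \textsc{2-Z-Dominance} and \textsc{2-Z-Simultaneous} are $P$-hard, even if the payoff matrix is the adjacency matrix of a tournament induced by three voters.
\begin{proof}
Take the tournament from Theorem \ref{three}. Let $A_{xy}=1$ if $x\succ y$ and $A_{xy}=0$ otherwise, and let the column player receive $1-A_{xy}$. In a subgame $(S,S)$, it is still true for either player that $x$ weakly dominates $y$ iff $x$ covers $y$. In that case row $x$ is strictly better than row $y$ against column $y$, and column $x$ is strictly better than column $y$ against row $x$. As in Theorem \ref{agree}, all three modes can reach $(\UCi,\UCi)$.

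Let $K$ consist of the guards and of the $v_g$ for false $g$. It suffices to show that no $y\in K$ is weakly dominated by any $x$ while both players have all of $K$. A $z\in K$ with $y\succ z\succ x$ rules this out for both players, and for $y=v_g$ we have found one above.

So let $y$ be a guard. If $x$ is a guard beaten by $y$, then column $x$ and row $y$ rule out the two dominations. Otherwise $x$ beats some guard that $y$ does not beat, namely $y$ itself or one of $\alpha,\beta,\gamma$. By (\ref{sum}), both beat exactly $m$ guards. Hence $y$ beats a guard $z$ that $x$ does not beat. Since $z\neq x$, we have $y\succ z\succ x$.
\end{proof}
\end{theorem}

\section{$P$-completeness of the equilibrium}
In the games of Theorem \ref{three} the equilibrium uses only the guards, and so reveals nothing about the circuit. For a false gate $g$ we now want $v_g$ to be played. Its advantage against a false input then has to outweigh its disadvantage against $d_e$ and against the gates it feeds. We achieve this by making the probabilities decrease geometrically along the circuit, in a way that hardly depends on the truth values.

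\begin{theorem}\label{five}
From an instance of \textsc{MCV3} one can construct in logarithmic space five voters and an alternative $s$, such that $s\notin\UCi$ if the answer is \emph{yes}, and $s\in\BP$ otherwise.

Consequently, \textsc{T}-$\BP$ is $P$-complete, and so is $\textsc{M}_k$-$\BP$ for every odd $k\geq5$.
\begin{proof}
As before, the second part follows from the first by (\ref{incl}) and \cite{bf}.

\paragraph{Two small tournaments.}
We use ordered trees whose inner nodes have $b=3$ or $b=7$ children. Voters $1,2,3$ rank the children of a node by the three coordinates of the following points.

For $b=3$, the children get $(1,0,-1)$, $(0,-1,1)$ and $(-1,1,0)$. The first beats the second, the second beats the third, and the third beats the first.

For $b=7$, the child $j\in\mathbb{Z}_7$ gets $(j,2j,4j)$, with residues taken in $\{-3,\ldots,3\}$. This is $(0,0,0)$ or a cyclic shift of $\pm(1,2,-3)$. The three coordinate differences between children $j\neq j'$ thus have sum $0$. Their least positive residues have sum $7$ if $j-j'\in\{1,2,4\}$, and sum $14$ otherwise, so one or two of the differences are negative, respectively. We obtain the quadratic residue tournament.

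In both cases all comparisons are decided by two votes to one. The payoff matrix $M_b$ is skew-symmetric and satisfies
\begin{equation}\label{square}
M_b\mathbf{1}=0,\qquad M_b^2=\mathbf{1}\mathbf{1}^T-b\cdot\mathrm{Id}.
\end{equation}
The three voters rank the leaves of a tree lexicographically, so two leaves are compared at their last common ancestor.

\paragraph{The tree.}
The leaves of our tree are the gates and some \emph{dummies}. To \emph{wrap} a tree means to make it the first child of a new node whose two other children are dummies. For each pair $g,g^+$, of level $t$ say, we build:
\begin{enumerate}
\item a node with seven children, namely six dummies and the leaf $g$, which takes the position ranked last by voter $1$;
\item a node with seven children, namely six dummies and the leaf $g^+$, which takes the position ranked first by voter $1$;
\item a node $U_g$ whose three children are the first node, the second node wrapped once, and a dummy, in this order.
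\end{enumerate}
We wrap $U_g$ exactly $t$ times, and substitute the result for a leaf of one sufficiently large complete ternary tree, the \emph{crown}. Pairs of level $t$ are placed below the $i$th child of the root, where $i\equiv t\pmod 3$. Unused leaves of the crown are dummies. The whole tree has polynomial size.

Let $M$ be the payoff matrix of the tournament on the leaves. For every wire $(h,g)$, the leaf $h$ beats $g$ by two votes to one. Moreover, voter $1$ ranks a main gate $g$ directly above $g^+$, and voters $2$ and $3$ disagree on this pair.

Give the root the weight $1$, and divide the weight $w_u$ of each node $u$ equally among its children. Then $w_g=3w_{g^+}$ for main gates $g$, and a repeater has the same weight as the main gates it feeds.

\paragraph{The five voters.}
In the three rankings, replace each leaf $g$ by its alternatives $d_e$, in the order of the reasons, followed by $v_g$. For each main gate $g$, let $f=\{g\}$ be the reason of $g^+$. Voter $1$ now has $v_g,d_f,v_{g^+}$ in consecutive positions, and we change their order to $v_{g^+},v_g,d_f$.

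The wires from repeaters to main gates form connected components with one or two wires. Each component gives a block of alternatives, which voters $4$ and $5$ rank as follows, from best to worst. In the last line, $d$ and $d'$ belong to the reasons $\{h\}$ and $\{h'\}$ of $g$.
$$\begin{array}{l|l|l}
\text{wires}&\text{voter }4&\text{voter }5\\\hline
(h,g)&v_g,\ v_h&v_g,\ v_h\\
(h,g),(h,g')&v_g,\ v_{g'},\ v_h&v_{g'},\ v_g,\ v_h\\
(h,g),(h',g),\ g\text{ an \textsc{And} gate}&v_g,\ v_h,\ v_{h'}&v_g,\ v_{h'},\ v_h\\
(h,g),(h',g),\ g\text{ an \textsc{Or} gate}&d',\ v_g,\ v_h,\ d,\ v_{h'}&d,\ v_g,\ v_{h'},\ d',\ v_h
\end{array}$$
These blocks are disjoint, and every other alternative is a block by itself. Voter $4$ lists the blocks in some order and voter $5$ in the opposite order. All five rankings can be computed in logarithmic space. The induced tournament is as follows.
\begin{enumerate}
\item[(a)] Within a gate $g$, each $d_e$ beats $v_g$ and the alternative of any later reason.
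\item[(b)] Alternatives from different leaves compare as these leaves do, with one exception: for each wire $(h,g)$, the alternative $v_h$ loses to $v_g$, and to $d_e$ if $e$ is a reason of $g$ with $h\notin e$.
\end{enumerate}
Hence the tournament represents the circuit. With $s=v_g$ for the specified gate $g$, Theorem \ref{true} settles the case of the answer \emph{yes}.

\paragraph{Representatives.}
Each leaf gets a \emph{representative}. A dummy represents itself, a false gate $g$ is represented by $r_g=v_g$, and a true gate by $r_g=d_e$ for its first satisfied reason $e$. We show that $\BP$ is the set of representatives, which finishes the proof.

By (b), the game between the representatives has the matrix $M+E$. Here $E$ is skew-symmetric, $E_{gh}\in\{0,2\}$ for each wire $(h,g)$, and $E$ vanishes on pairs not joined by a wire. Our first aim is a positive probability vector $p$ on the leaves with
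\begin{equation}\label{aim}
(M+E)p=0\qquad\text{and}\qquad|p_g-w_g|\leq w_g/20\quad\text{for all gates }g .
\end{equation}

Let $Q$ be the box of all vectors $q$, indexed by the gates, with $|q_g-w_g|\leq w_g/20$. For $q\in Q$ put $\lambda_g=\sum_hE_{gh}q_h$ at the gates and $\lambda=0$ at the dummies. At an inner node $u$, let $\lambda_u$ be the mean of the values at its children. Starting with $p_{\mathrm{root}}=1$, define for the $b$ children $c$ of each node $u$
$$p_c=\frac1b\Big(p_u+\sum_{c'}(M_b)_{cc'}\lambda_{c'}\Big),$$
where $c'$ also runs over the children of $u$. By (\ref{square}) we have $\sum_cp_c=p_u$ and $\sum_{c'}(M_b)_{cc'}p_{c'}=\lambda_u-\lambda_c$. Adding the latter equations along the path from the root to a leaf $\ell$ yields
\begin{equation}\label{level}
(Mp)_\ell=\lambda_{\mathrm{root}}-\lambda_\ell .
\end{equation}

\paragraph{Estimates.}
Write $\kappa_u=|\lambda_u|/w_u$. The definitions give, for a child $c$ of $u$,
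$$\kappa_u\leq\frac1{b^2}\sum_{c'}\kappa_{c'}\qquad\text{and}\qquad\Big|\frac{p_c}{w_c}-\frac{p_u}{w_u}\Big|\leq\frac1b\sum_{c'\neq c}\kappa_{c'} .$$
The inputs of a gate $g$ have total weight at most $3w_g$, and the gates it feeds have total weight at most $2w_g$. The two groups contribute to $\lambda_g$ with opposite signs, so $\kappa_g\leq2\cdot3\cdot\frac{21}{20}=\frac{63}{10}$. Going up the tree, we find $\kappa\leq\frac17$ at nodes with seven children, $\kappa\leq\frac19(\frac17+\frac1{63})\leq\frac1{56}$ at each $U_g$, and $\kappa\leq3^{-j}/504$ at height $j\geq 0$ in the crown.

Now follow the ratio $p/w$ from the root, where it is $1$, down to a node that is not a dummy. Within the crown it changes by at most $\sum_{j\geq0}\frac23\cdot3^{-j}/504=\frac1{504}$. On leaving a node $U_g$ it changes by at most $\frac1{21}$. In all other steps the siblings are dummies, and it does not change at all. As $\frac1{504}+\frac1{21}<\frac1{20}$, the ratio stays within $\frac1{20}$ of $1$. A final step to a dummy changes it by at most $\frac17\cdot\frac{63}{10}=\frac9{10}$. So $p$ is positive everywhere.

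Thus $q\mapsto(p_g)_g$ is a continuous map from $Q$ to itself, and has a fixed point by Brouwer's theorem. There, (\ref{level}) reads $(M+E)p=\lambda_{\mathrm{root}}\mathbf{1}$. Multiplying by $p^T$ and using skew-symmetry gives $\lambda_{\mathrm{root}}=0$. This proves (\ref{aim}).

\paragraph{The other alternatives.}
For each wire $(h,g)$ we have
\begin{equation}\label{push}
2p_h>p_g+2\sum_{\text{wires }(g,g')}p_{g'} .
\end{equation}
Indeed, with $w$ in place of $p$ the two sides are $2w_g$ and $\frac53w_g$ if $g$ is a main gate, and $6w_g$ and at most $5w_g$ if $g$ is a repeater. Their ratio is at least $\frac65$, which exceeds $\frac{21}{19}$.

Let the opponent play the representatives with the probabilities $p$. By (\ref{aim}), each representative earns $0$. We compare any other alternative $x$ of a gate $g$ with $r_g$.

\begin{description}
\item[$x=v_g$.] Then $r_g=d_e$ for a satisfied reason $e$, and no $v_h$ with $h\in e$ is a representative. So $r_g$ beats $x$ and all representatives beaten by $x$, and $x$ earns less than $0$.

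\item[$x=d_e$ with $e$ satisfied.] Then $g$ is an \textsc{Or} gate with two true inputs, and $e$ is its second reason. By (b), $x$ and $r_g$ do equally well against the representatives of all other leaves. By (a), $x$ loses to $r_g$, so it earns less than $0$.

\item[$x=d_e$ with a false $h\in e$.] By (b), $r_g$ beats the representatives of all false inputs of $g$, while $x$ loses to $r_h=v_h$. Both lose to the representatives of true inputs. Against the inputs, $x$ therefore earns at least $2p_h$ less than $r_g$. It gains at most $p_g$ against $r_g$, at most $2p_{g'}$ against $r_{g'}$ for each wire $(g,g')$, and nothing elsewhere. By (\ref{push}), $x$ earns less than $0$.
\end{description}

So $p$ is the optimal strategy, and its support contains $v_g$ for every false gate $g$.
\end{proof}
\end{theorem}

\section{Conclusions}
In \cite{pauly} it is proposed to make elimination parallelizable by rounding payoffs to two levels and then applying strict dominance. Majority games come with such a rounding built in, since only the sign of the vote difference counts. Strict dominance is indeed easy there, but all it does is to remove, one after another, alternatives that lose to all remaining ones. With weak dominance, dominance or simultaneous dominance, three voters already suffice to evaluate arbitrary circuits. Unless $NC=P$, neither symmetry, nor the absence of draws between distinct strategies, nor a small electorate leads to a fast parallel algorithm.

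Theorem \ref{five} shows that with five voters one cannot escape by discarding more strategies, as long as those of the equilibrium are kept. For three voters we have shown this only for solution concepts that keep the minimal covering set. Whether $\textsc{M}_3$-$\BP$ is $P$-hard is the one case of our problems that we leave open.

\begin{thebibliography}{99}
\bibitem{apt} K.~R. Apt. Order independence and rationalizability. In \emph{Proc.\ TARK}, 2005.
\bibitem{bachmeier} G.~Bachmeier, F.~Brandt, C.~Geist, P.~Harrenstein, K.~Kardel, D.~Peters and H.~G. Seedig. $k$-Majority digraphs and the hardness of voting with a constant number of voters. \emph{Journal of Computer and System Sciences} 105, 2019.
\bibitem{bbfh} F.~Brandt, M.~Brill, F.~Fischer and P.~Harrenstein. On the complexity of iterated weak dominance in constant-sum games. \emph{Theory of Computing Systems} 49, 162--181, 2011.
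\bibitem{handbook} F.~Brandt, M.~Brill and P.~Harrenstein. Tournament solutions. Chapter 3 of the \emph{Handbook of Computational Social Choice}. Cambridge University Press, 2016.
\bibitem{saddles} F.~Brandt, M.~Brill and W.~Suksompong. The computational complexity of weak saddles in zero-sum games. arXiv:2611.41309, 2026.
\bibitem{bf} F.~Brandt and F.~Fischer. Computing the minimal covering set. \emph{Mathematical Social Sciences} 56, 2008.
\bibitem{conitzer} V.~Conitzer and T.~Sandholm. Complexity of (iterated) dominance. In \emph{Proc.\ ACM EC}, 2005.
\bibitem{duggan} J.~Duggan and M.~Le Breton. Dutta's minimal covering set and Shapley's saddles. \emph{Journal of Economic Theory} 70, 1996.
\bibitem{dutta} B.~Dutta. Covering sets and a new Condorcet choice correspondence. \emph{Journal of Economic Theory} 44, 1988.
\bibitem{fisher} D.~C. Fisher and J.~Ryan. Optimal strategies for a generalized ``scissors, paper, and stone'' game. \emph{American Mathematical Monthly} 99, 1992.
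\bibitem{gkz} I.~Gilboa, E.~Kalai and E.~Zemel. On the order of eliminating dominated strategies. \emph{Operations Research Letters} 9, 1990.
\bibitem{ghr} R.~Greenlaw, H.~J. Hoover and W.~L. Ruzzo. \emph{Limits to Parallel Computation: $P$-Completeness Theory}. Oxford University Press, 1995.
\bibitem{knuth} D.~E. Knuth, C.~H. Papadimitriou and J.~N. Tsitsiklis. A note on strategy elimination in bimatrix games. \emph{Operations Research Letters} 7, 1988.
\bibitem{lll} G.~Laffond, J.-F. Laslier and M.~Le Breton. The bipartisan set of a tournament game. \emph{Games and Economic Behavior} 5, 1993.
\bibitem{laslier} J.-F. Laslier. \emph{Tournament Solutions and Majority Voting}. Springer, 1997.
\bibitem{mcgarvey} D.~C. McGarvey. A theorem on the construction of voting paradoxes. \emph{Econometrica} 21, 1953.
\bibitem{pauly} A.~Pauly. The complexity of iterated strategy elimination. arXiv:0910.5107, 2009. Later version: The computational complexity of iterated elimination of dominated strategies. \emph{Theory of Computing Systems} 59, 52--75, 2016.
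\end{thebibliography}

\end{document}
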